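# Sign Characterization of Monotonic Two-Layer Networks up to Quadratic Width near a Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonic networks are usually built by fixing the signs of their weights. Wargnier-Dauchelle et al. showed that these signs are forced in a two-layer ReLU network whose first layer is surjective, a hypothesis that allows at most $d$ hidden neurons for $d$ inputs. Their conclusion can fail with $d+1$ neurons. In this work, we show that it typically holds for much wider layers. Let the first layer be drawn with iid, Gaussian or bounded, entries of unit variance, and let $d$ be large. If the entries are centered, the signs are forced with high probability up to width $cd^2$. This holds simultaneously for all layers obtained by moving each row by at most $c\sqrt d$ and the whole matrix by at most $cd$ in Frobenius norm. For symmetric entries, these three bounds are optimal up to constants. If the entries have a fixed non-zero mean, the critical width is exponential in $d$.

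*Keywords:* Monotonic network, Non-negative weights, Weights initialization, Random matrices

## 1. Introduction

A monotonic link between features and decision makes a network easier to explain. It is most often obtained with non-negative weights and increasing activation functions [2, 3], which may be convex on some neurons and concave on the others [4]. Another option is to leave the weights free and to certify monotonicity two layers at a time with a mixed-integer program [5]. It is therefore useful to know when free weights give additional monotonic networks.

Several works study the capacity of non-negative networks. In [6], three hidden layers of threshold units are shown to interpolate any monotonic dataset, and [7] extends this result to activations that saturate on alternating sides. In [8], limitations of non-negative ReLU networks are proved at every depth. For convexity, the two-layer question is settled in [9]: output weights must be non-negative as soon as the neurons have distinct hyperplanes. That proof examines one hyperplane at a time. Monotonicity is harder to handle, because a negative slope created by one neuron may be compensated by the others.

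The closest result is Proposition 2.1 of Wargnier-Dauchelle et al. [1]. Let $\sigma$ be the ReLU and $g(x)=A\sigma(Bx)$, with $B\in\mathbb R^{n\times d}$. They prove that if $B$ is surjective and $g$ is monotonic, then

$$a_{i,k}\,b_{k,j}\ge 0\qquad\text{for all } i,k,j. \tag{1}$$

After removing the neurons with a null row in $B$ or a null column in $A$, Eq. 1 says that $g$ is a non-negative network with activations $\sigma(t)$ and $-\sigma(-t)$. Conversely, Eq. 1 implies monotonicity. We call $B$ **rigid** if Eq. 1 holds for every $A$ such that $g$ is monotonic on $\mathbb R^d$. Surjectivity gives rigidity only when $n\le d$.

In this work, we determine how far rigidity extends. The random layers below have iid, Gaussian or bounded, entries of unit variance, and the statements about them hold with high probability for large $d$.

1/ For centered entries, we prove rigidity up to width $cd^2$, uniformly on a neighborhood of the initialization. A fixed surjective block of up to $d/2$ further neurons may be added. This is our main result (Theorem 3.1).

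2/ For symmetric entries, we prove that the width and both radii of this neighborhood are optimal up to constants. Beyond them, there are monotonic two-layer networks that no non-negative piecewise linear network computes exactly, whatever its depth (Theorem 3.1 and Proposition 3.2).

3/ For entries with a fixed non-zero mean, we prove that the critical width is $e^{\Theta(d)}$ (Theorem 3.3). This follows from a deterministic criterion, which is exact when every row has a strict sign (Proposition 2.1).

## 2. Methodology

In Section 2.1, we find the reach of the argument of [1], which activates one neuron at a time. For wide centered layers, we replace it with an average of derivatives over many inputs. Section 2.2 gives the random model and Section 2.3 defines this average. We bound its expectation in Section 2.4, and Section 2.5 provides the tool that makes the bound uniform in the output weights.

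We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The all-ones vector is $\mathbf 1$, and $D_a$ is the diagonal matrix with diagonal $a$. The vector $a_S$ equals $a$ on $S$ and zero elsewhere.

### 2.1. Neurons that can be activated alone

Monotonicity is checked output by output, so it suffices to study $g_a(x)=\sum_k a_k\sigma(b_k\cdot x)$, where the $b_k$ are the rows of $B$. Call $x$ regular if $b_k\cdot x\ne0$ for every non-zero row. The function $g_a$ is monotonic if and only if

$$\nabla g_a(x)=\sum_{k:\ b_k\cdot x>0}a_kb_k\ \ge 0\qquad\text{for all regular } x. \tag{2}$$

Deleting rows preserves rigidity. So does replacing $B$ by $-B$, as one sees by considering $-g_a(-x)$. We say that neuron $k$ *can be activated alone* if some $x$ satisfies $b_k\cdot x>0$ and $b_l\cdot x<0$ for all $l\ne k$.

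**Proposition 2.1.**

*Assertion 1: If every neuron can be activated alone, then $B$ is rigid.*

*Assertion 2: If each row of $B$ has only positive entries or only negative entries, this condition is also necessary.*

*Proof.* The first assertion is the argument of [1]: where only neuron $k$ is active, Eq. 2 reads $a_kb_k\ge0$.

For the second, let $\theta_l$ be the sign of row $l$, and suppose that neuron $k$ cannot be activated alone. Put $a_l=\theta_l$ for $l\neq k$ and $a_k=-\delta\theta_k$. Choose $\delta>0$ so small that $\theta_lb_l\ge\delta\theta_kb_k$ for all $l$. At a regular point where $k$ is active, another neuron is active too, so Eq. 2 holds. But Eq. 1 fails for neuron $k$. □

For example, $\sigma(2x_1+x_2)+\sigma(x_1+2x_2)-\sigma(x_1+x_2)$ is monotonic. Some hypothesis on $B$ is thus needed as soon as $n=d+1$.

Rigidity also covers biases and other activations. Suppose that $\varphi(t)/t$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$, as for softplus or ELU. If $f(x)=A\varphi(Bx+\beta)+\beta'$ is monotonic on $\mathbb R^d$, then so is $\lim_{t\to\infty}f(tx)/t=A\sigma(Bx)$. Hence Eq. 1 holds whenever $B$ is rigid.

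### 2.2. Random model

Let $\xi$ be a centered variable of unit variance, either Gaussian or bounded. Until Section 3.3, $B^0$ is an $n\times d$ matrix of independent copies of $\xi$. The choice of variance is only a normalization, since rigidity is invariant under scaling.

The positive constants $c,C$ depend only on the law of $\xi$ and may change from line to line. We always assume that $d$ exceeds such a constant. We use two standard facts, for which we refer to [10, Chapters 2, 5 and 8].

**(F1) Convex concentration.** If $Y$ has iid coordinates distributed as $\xi$ and $f$ is convex and $\lambda$-Lipschitz, then
$$\mathbb P\big(|f(Y)-\mathbb Ef(Y)|>t\lambda\big)\le2e^{-ct^2}.$$
This is Gaussian concentration or Talagrand's inequality. In particular, for an orthogonal projection $\Pi$ of rank $r$, the norm $|\Pi Y|$ is within $t$ of $\sqrt r$ with probability at least $1-2e^{-ct^2}$.

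**(F2) Half-space sums.** Fix $w_1,\dots,w_n\in\mathbb R^d$ and $\alpha\in\mathbb R^n$, and let the $\theta_k$ be independent uniform signs. With probability at least $1-e^{-d}$,
$$\sup_x\Big|\sum_k\theta_k\alpha_k\operatorname{sign}(w_k\cdot x)\Big|\le C\sqrt d\,|\alpha|.$$
Indeed, homogeneous half-spaces have VC dimension $d$. Their covering numbers at scale $t$, in the $L^2$ space with weights $\alpha_k^2/|\alpha|^2$, are therefore at most $(2/t)^{Cd}$. Dudley's inequality bounds the expectation, and the bounded differences inequality gives the tail.

### 2.3. An averaged test of monotonicity

Fix a surjective matrix $F$ with $d$ columns and at most $d/2$ rows, possibly none. We study the first layer $[F;B]$ obtained by stacking $F$ and $B$.

Put $m=\lfloor d/4\rfloor$. The vectors of $\ker F$ whose last $m$ coordinates vanish form a space of dimension at least $m$. Let $V\in\mathbb R^{d\times m}$ have orthonormal columns in this space. For each row $b_k$ of $B$, let $h_k\in\mathbb R^m$ consist of its last $m$ coordinates, and put
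$$p_k=V^\top b_k,\qquad u_k=p_k/|p_k|,\qquad r_k=\mathbf 1\cdot h_k,$$
with $u_k=0$ if $p_k=0$. Let $U$ and $H$ be the matrices with rows $u_k$ and $h_k$. When $B=B^0$, they depend on disjoint sets of columns and are independent.

Let $\psi(t)=\mathbb E\operatorname{sign}(t+Z)$, with $Z$ standard Gaussian. This function is odd, 1-Lipschitz and bounded by 1. Its derivative is positive and decreases with $|t|$. For a constant $L$ fixed in Section 2.4, define

$$N_B(a)=\max_{X\in\mathbb R^{m\times m},\ \|X\|\le L\sqrt m}\ \ \sum_{k=1}^n\sum_{j=1}^m a_k\,h_{k,j}\,\psi(u_k\cdot x_j), \tag{3}$$

where the $x_j$ are the columns of $X$. Since $\psi$ is odd, $N_B$ is a seminorm.

**Proposition 2.2.**

*Assertion 1: Suppose that all $p_k$ are non-zero. If a monotonic network with first layer $[F;B]$ has output weights $a$ on the rows of $B$, then $N_B(a)\le a\cdot r$.*

*Assertion 2: Mark the quantities attached to $B^0$ with a superscript $0$, and put $\delta_k=|b_k-b_k^0|$. Suppose that $|p^0_k|\ge\sqrt m/2>\delta_k$ and $|h^0_k|\le2\sqrt m$ for all $k$. Then all $p_k$ are non-zero and, for every $a$,*
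$$|N_B(a)-N_{B^0}(a)|+|a\cdot(r-r^0)|\le(2+8L)\sqrt m\sum_k|a_k|\delta_k.$$

*Proof.* Choose $x^\circ$ with $Fx^\circ=-\mathbf 1$. Let $y\in\mathbb R^m$ satisfy $u_k\cdot y\neq0$ for all $k$. At the input $-Vy+tx^\circ$, with $t>0$ small, the neurons of $F$ are inactive, and neuron $k$ of $B$ is active exactly when $u_k\cdot y<0$. The last $m$ coordinates of Eq. 2 give
$$\sum_ka_kh_{k,j}\operatorname{sign}(u_k\cdot y)\le\sum_ka_kh_{k,j},\qquad 1\le j\le m.$$
In the $j$-th inequality, take $y\sim\mathcal N(x_j,I_m)$. The expectation of $\operatorname{sign}(u_k\cdot y)$ is $\psi(u_k\cdot x_j)$. Summing over $j$ proves the first assertion.

For the second, $|p_k-p_k^0|\le\delta_k$ gives $p_k\ne0$ and $|u_k-u_k^0|\le2\delta_k/|p_k^0|\le4\delta_k/\sqrt m$. Applying $\psi$ coordinatewise, we get for every admissible $X$
$$|h_k\cdot\psi(X^\top u_k)-h^0_k\cdot\psi(X^\top u^0_k)|\le\sqrt m\,\delta_k+|h_k^0|\,\|X\|\,|u_k-u_k^0|\le(1+8L)\sqrt m\,\delta_k.$$
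Moreover, $|r_k-r_k^0|\le\sqrt m\,\delta_k$. Multiplying by $|a_k|$ and summing concludes the proof. □

The aim is now to show that $N_{B^0}(a)$ is much larger than $a\cdot r^0$ for every $a\neq0$. The exponent 2 in the width reflects the number of entries of $X$. If $\psi$ were linear, Eq. 3 would evaluate a quadratic form at the $n$ rows. A similar count appears in ellipsoid fitting, which is feasible for $cd^2$ Gaussian points [11]. We do not use that result.

### 2.4. Expectation of the test

In Sections 2.4 and 2.5, we take $B=B^0$ and write $N=N_{B^0}$. Put $s=\lfloor m/2\rfloor$ and assume $s\le n\le d^2$. For $a\in\mathbb R^n$, let $I$ index its $s$ largest entries in absolute value, and define
$$K(a)=\|a_I\|_1+\sqrt s\,|a_{I^c}|.$$
This is the interpolation functional that governs the tails of Rademacher sums [12]. It satisfies

$$\sum_k|a_ky_k|\le\max\big(\|y\|_\infty,\ |y|/\sqrt s\big)\,K(a)\qquad\text{for all } y\in\mathbb R^n. \tag{4}$$

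Let $\bar N(a)=\mathbb E[N(a)\mid U]$, which is again a seminorm.

**Proposition 2.3.** *There are constants $L,\kappa>0$ such that, with probability at least $1-e^{-cd}$, the following hold for all $a\in\mathbb R^n$.*

*Assertion 1: $\|D_aU\|_*\ge K(a)/16$.*

*Assertion 2: $\bar N(a)\ge\kappa\,mK(a)$.*

*Proof.* We start with the first assertion. Fix distinct indices $k_1,\dots,k_t$ with $1\le t\le s$. Call position $i$ bad if $p_{k_i}$ is at distance less than $\sqrt m/2$ from the span of $p_{k_1},\dots,p_{k_{i-1}}$. Given the earlier rows, this distance is the norm of a projection of $b_{k_i}$ of rank at least $m/2$. By (F1), position $i$ is bad with conditional probability at most $2e^{-cm}$. The probability that some sequence has at least half of its positions bad is thus at most
$$\sum_{t=1}^s(2n)^t\,(2e^{-cm})^{t/2}\le e^{-c'd}.$$
We exclude this event, and also the exponentially unlikely event that some $|p_k|$ exceeds $2\sqrt m$. Let $\rho_i$ be the distance from $u_{k_i}$ to the span of its predecessors. Then every sequence satisfies $\rho_1+\dots+\rho_t\ge t/8$.

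Given $a$, list $I$ as $k_1,\dots,k_s$ by decreasing $|a_k|$. Let $f_1,\dots,f_s$ be the Gram–Schmidt vectors of $u_{k_1},\dots,u_{k_s}$, with $f_i=0$ if $\rho_i=0$. The matrix whose row $k_i$ is $\operatorname{sign}(a_{k_i})f_i$, and whose other rows vanish, has operator norm at most 1. Trace duality and summation by parts give

$$\|D_aU\|_*\ge\sum_{i=1}^s|a_{k_i}|\rho_i\ge\|a_I\|_1/8. \tag{5}$$

Put $R=|a_{I^c}|$. If $\sqrt sR\le\|a_I\|_1$, Eq. 5 is enough. Otherwise, $|a_k|\le\|a_I\|_1/s<R/\sqrt s$ for $k\notin I$. Put $\pi_k=sa_k^2/R^2$ for $k\notin I$ and $\pi_k=0$ for $k\in I$. These numbers lie in $[0,1]$ and sum to $s$, so $\pi$ is a convex combination of indicators of sets of size $s$.

The function $\Phi(\pi)=\operatorname{tr}\big[(\sum_k\pi_ku_ku_k^\top)^{1/2}\big]$ is concave and non-decreasing on $\mathbb R_+^n$. By Eq. 5, it is at least $s/8$ on each of these indicators. Hence
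$$\|D_aU\|_*=\Phi(a_1^2,\dots,a_n^2)\ge\frac R{\sqrt s}\,\Phi(\pi)\ge\frac{\sqrt sR}{8}\ge\frac{K(a)}{16}.$$

We turn to the second assertion. Fix $a$ and a matrix $U$ satisfying the first one. Let $Q$ be the pseudo-inverse of $(U^\top D_a^2U)^{1/2}$. Put $W=D_aUQ$, with rows $w_k$, and $\gamma_k=w_k\cdot u_k$. Then
$$\|W\|\le1,\qquad a_k\gamma_k=a_k^2\,u_k^\top Qu_k\ge0,\qquad\sum_ka_k\gamma_k=\|D_aU\|_*.$$

We test Eq. 3 with $X=W^\top H$. For unit vectors $y,z$, the quantity $y^\top Xz$ is a linear form in $H$ of norm at most 1. Applying (F1) on two $1/4$-nets of the sphere gives
$$\mathbb P(\|X\|>L\sqrt m)\le2\cdot9^{2m}e^{-cL^2m/4}\le e^{-m}$$
for a large enough constant $L$, which we now fix.

We have $u_k\cdot x_j=\gamma_kh_{k,j}+\zeta$, where $\zeta=\sum_{l\neq k}(w_l\cdot u_k)h_{l,j}$ is independent of $h_{k,j}$. Moreover, $|\gamma_k|\le1$ and $\mathbb E\zeta^2\le|Wu_k|^2\le1$. Since $\mathbb E[h_{k,j}\psi(\zeta)]=0$,
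$$\mathbb E\big[h_{k,j}\psi(u_k\cdot x_j)\big]=\gamma_k\,\mathbb E\Big[h_{k,j}^2\int_0^1\psi'(\zeta+t\gamma_kh_{k,j})\,dt\Big].$$
Choose $R_0$ with $\mathbb E[\xi^2\,1_{|\xi|\le R_0}]\ge1/2$. As $\mathbb P(|\zeta|\le2)\ge3/4$, the last expectation is at least $c_1=\frac38\psi'(R_0+2)$.

Let $Y$ be the double sum of Eq. 3 at this $X$. Since every $a_k\gamma_k$ is non-negative, $\mathbb EY\ge c_1m\|D_aU\|_*$. We also have $(\mathbb EY^2)^{1/2}\le m\|a\|_1\le mnK(a)$. Finally, $N(a)\ge Y$ when $\|X\|\le L\sqrt m$, and $N(a)\ge0$ otherwise. The Cauchy–Schwarz inequality gives
$$\bar N(a)\ge\big(c_1/16-ne^{-m/2}\big)\,mK(a).$$
As $n\le d^2$, we can take $\kappa=c_1/32$. □

### 2.5. Uniformity in the output weights

A direct union bound over $a$ fails: $N(a)$ concentrates too weakly when a few entries of $a$ dominate. We handle these entries by conditioning on their rows. The net argument itself is classical, see for instance the proof of Dvoretzky's theorem in [13].

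**Proposition 2.4.** *Fix $U$, two index sets $S\subset T$, and $\tau>0$. With probability at least $1-2\cdot17^{|T|}e^{-c\tau^2}$ over $H$, every $a$ satisfies*
$$N(a_T)\ge\tfrac16N(a_S)+\tfrac16\bar N(a_{T\setminus S})-4\tau\sqrt m\,|a_{T\setminus S}|.$$

*Proof.* We may assume that $a$ is supported on $T$. Condition on the rows $h_k$ with $k\in S$, and let $M(a)$ be the conditional expectation of $N(a)$.

As a function of the other rows, $N(a)$ is a maximum of affine functions, and it equals $N(a_S)$ when these rows vanish. Jensen's inequality gives $M(a)\ge N(a_S)$. The triangle inequality gives $M(a)\ge\bar N(a_{T\setminus S})-N(a_S)$. Combining them with weights $2/3$ and $1/3$,

$$M(a)\ge\tfrac13N(a_S)+\tfrac13\bar N(a_{T\setminus S}). \tag{6}$$

Put $q(a)=\tau\sqrt m\,|a_{T\setminus S}|$. Since $|\psi|\le1$, the same function of the rows is $\sqrt m\,|a_{T\setminus S}|$-Lipschitz. For each fixed $a$, (F1) therefore gives $|N(a)-M(a)|\le q(a)$ with probability at least $1-2e^{-c\tau^2}$.

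Consider the seminorm $\nu=M+8q$ on $\mathbb R^T$, which is determined by the conditioning. If $\nu(a)=0$, then $a$ is supported on $S$ and $N(a)=M(a)=0$. We may thus pass to the quotient by the kernel of $\nu$. Its unit sphere has a $1/8$-net for $\nu$ with at most $17^{|T|}$ points. With the stated probability, $|N-M|\le q\le1/8$ on this net.

On this event, $N\le M+q\le1$ on the net. The maximum $N^*$ of $N$ on the sphere satisfies $N^*\le1+N^*/8$, so $N\le\frac87\nu$. If $\nu(a)=1$ and $a'$ is a nearest point of the net, then
$$N(a)\ge N(a')-\tfrac17\ge M(a')-\tfrac18-\tfrac17\ge M(a)-\tfrac12.$$
By homogeneity, $N\ge M-\nu/2=M/2-4q$. Eq. 6 concludes the proof. □

## 3. Results

### 3.1. Centered initialization: quadratic critical width

We can now state the main result. The matrix $B$ in its first assertion may depend on $B^0$ in any way, for instance through training.

**Theorem 3.1.** *Let $\xi$ be centered, of unit variance, and Gaussian or bounded. There are $c,C,d_0>0$, depending only on its law, with the following property. Let $d\ge d_0$ and let $B^0\in\mathbb R^{n\times d}$ have iid entries distributed as $\xi$. Then each assertion below holds with probability at least $1-e^{-cd}$.*

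*Assertion 1: Let $n\le cd^2$, and let $F$ be a fixed surjective matrix with $d$ columns and at most $d/2$ rows, possibly none. For every $B$ such that*

$$\max_k|b_k-b_k^0|\le c\sqrt d\qquad\text{and}\qquad\|B-B^0\|_F\le cd, \tag{7}$$

*the layer $[F;B]$ is rigid. More precisely, a network with this first layer is monotonic if and only if its output weights vanish on the rows of $B$ and satisfy Eq. 1 on the rows of $F$.*

*Assertion 2: If $\xi$ is symmetric and $n\ge Cd^2$, then $B^0$ is not rigid.*

*Assertion 3: If $\xi$ is symmetric and $n\ge Cd$, then some non-rigid $B$ satisfies $\max_k|b_k-b_k^0|\le Cd/\sqrt n$, and hence $\|B-B^0\|_F\le Cd$.*

*Proof.* We begin with the first assertion. Put $\varepsilon=\kappa/4000$, and let $c_0>0$ be small in terms of $\varepsilon$. By appending independent, unperturbed rows with null output weights, we may assume $n=\lfloor c_0d^2\rfloor$. Condition on a matrix $U^0$ for which Proposition 2.3 holds, and write $N=N_{B^0}$.

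We use Proposition 2.4 at three scales:
$$(t_0,t_1,t_2,t_3)=(n,\ s,\ \lceil\sqrt m\rceil,\ 0),\qquad(\tau_0,\tau_1,\tau_2)=\varepsilon\,(m,\ m^{3/4},\ m^{1/2}).$$
At scale $i\in\{0,1,2\}$, we apply it with $\tau_i$ to all pairs $S\subset T$ such that $|T|=t_i$ and $|S|=t_{i+1}$. As $17<e^3$, the three failure probabilities are at most
$$2e^{\,s\log n+3n-c\varepsilon^2m^2},\qquad2e^{\,2s\log n+3s-c\varepsilon^2m^{3/2}},\qquad2e^{\,t_2(\log n+3)-c\varepsilon^2m}.$$
Their sum is exponentially small in $d$ when $c_0$ is small and $d$ is large.

Given $a$, let $T_0\supset T_1\supset T_2\supset T_3$ index its $t_0,t_1,t_2,t_3$ largest entries in absolute value. Put $a^{(i)}=a_{T_i\setminus T_{i+1}}$. Then
$$|a^{(0)}|\le\frac{K(a)}{\sqrt s}\le\frac{2K(a)}{\sqrt m},\qquad|a^{(1)}|^2\le\|a^{(1)}\|_\infty\|a^{(1)}\|_1\le\frac{K(a)^2}{\sqrt m},\qquad|a^{(2)}|\le K(a).$$
We chain the three inequalities of Proposition 2.4 and use $\sum_i\bar N(a^{(i)})\ge\bar N(a)\ge\kappa mK(a)$. For every $a$, this gives

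$$N(a)\ge\frac1{216}\sum_{i=0}^2\bar N(a^{(i)})-4\sqrt m\sum_{i=0}^2\tau_i|a^{(i)}|\ge\Big(\frac\kappa{216}-16\varepsilon\Big)mK(a). \tag{8}$$

We now remove the conditioning. By (F1), outside an event of exponentially small probability, all $k$ satisfy
$$|p_k^0|\ge\sqrt m/2,\qquad|h_k^0|\le2\sqrt m,\qquad|r_k^0|\le\varepsilon m.$$
The norm $|r^0|$ is a convex $\sqrt m$-Lipschitz function of $H^0$, with mean at most $\sqrt{nm}$. We may therefore also assume $|r^0|\le\sqrt{nm}+m$, which is at most $\varepsilon m\sqrt s$ for $c_0$ small and $d$ large. Eq. 4 then gives $a\cdot r^0\le\varepsilon mK(a)$ for all $a$.

None of these events depends on $B$. Let $B$ satisfy Eq. 7. Then $\|\delta\|_\infty\le c\sqrt d$ and $|\delta|/\sqrt s\le3c\sqrt d$. If $c$ is small enough, the second assertion of Proposition 2.2 applies, and Eq. 4 bounds its right-hand side by $\varepsilon mK(a)$.

Consider a monotonic network on $[F;B]$ with output weights $a$ on $B$. The two assertions of Proposition 2.2 give
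$$N(a)\le a\cdot r^0+\varepsilon mK(a)\le2\varepsilon mK(a).$$
Since $\kappa/216>18\varepsilon$, Eq. 8 forces $K(a)=0$, that is, $a=0$. Only the neurons of $F$ remain. As $F$ is surjective, Proposition 2.1 gives Eq. 1 for them. The converse is immediate.

We prove the last two assertions together. Let $\theta_k$ be the sign of $\mathbf 1\cdot b_k^0$, chosen by a fair coin when this sum vanishes, and put $v_k=\theta_kb_k^0$. By symmetry, the $\theta_k$ are independent uniform signs, independent of the $v_k$. Let $\Sigma$ be a sum of $d$ independent copies of $\xi$. Exchangeability of the coordinates and Hölder's inequality give
$$\mathbb Ev_{k,j}=\frac{\mathbb E|\Sigma|}d\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{d\,(\mathbb E\Sigma^4)^{1/2}}\ge\frac{c_2}{\sqrt d}.$$

For a fixed $\eta\in[0,1/2]$, put $w_k=v_k+\eta\mathbf 1$, $b_k=\theta_kw_k$ and $a_k=\theta_k$. Then $|b_k-b_k^0|=\eta\sqrt d$ and, at regular points,
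$$2\,\partial_jg_a(x)=\sum_kw_{k,j}+\sum_k\theta_kw_{k,j}\operatorname{sign}(w_k\cdot x).$$

Assume $n\ge d$. The $v_{k,j}$ are sub-Gaussian, since $|v_{k,j}|=|b^0_{k,j}|$. By Hoeffding's inequality and (F1), except with probability $Cde^{-cd}$, all $j$ satisfy
$$\sum_kv_{k,j}\ge\frac{c_2n}{\sqrt d}-\sqrt{nd},\qquad\Big(\sum_kw_{k,j}^2\Big)^{1/2}\le3\sqrt n.$$
We apply (F2) for each $j$, conditionally on the $v_k$. With probability at least $1-e^{-cd}$, for all $j$ and all regular $x$,

$$2\,\partial_jg_a(x)\ge n\big(\eta+c_2/\sqrt d\big)-C_2\sqrt{nd}. \tag{9}$$

For the second assertion, take $\eta=0$ and $n>(C_2/c_2)^2d^2$. For the third, take $\eta=2C_2\sqrt{d/n}$, which is at most $1/2$ when $n\ge16C_2^2d$. In both cases the right-hand side of Eq. 9 is positive, so $g_a$ is monotonic.

Finally, $\mathbb P(\xi>1/2)=\mathbb P(\xi<-1/2)>0$. Except with exponentially small probability, $b_1^0$ has an entry above $1/2$ and an entry below $-1/2$. Then $b_1$ has entries of both signs while $a_1\ne0$, and Eq. 1 fails. □

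Thus, below quadratic width, the negative slopes of the neurons near a centered initialization cannot compensate one another, whatever the output weights. Such neurons are unusable in a monotonic network, exactly as rows of mixed sign are in the surjective case of [1].

The first radius in Eq. 7 is a constant fraction of the length of a row, and it is also optimal up to a constant when $n\ge3$. Replace the last two rows of $B^0$ by $\mathbf 1$ and $-\mathbf 1$. With high probability, each of them moves by at most $3\sqrt d$, and $b_1^0$ has entries of both signs. The two new neurons compute $\sigma(\mathbf 1\cdot x)-\sigma(-\mathbf 1\cdot x)=\mathbf 1\cdot x$. This function remains monotonic when a small multiple of the first neuron is added.

### 3.2. Networks beyond the threshold

The three counterexamples above have positive partial derivatives and a row of mixed sign. We show that such layers produce functions that no non-negative parametrization computes. The obstruction, based on the normals of the breakpoint hyperplanes, is noted in [8] for the maximum function and non-negative ReLU networks.

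**Proposition 3.2.** *Suppose that $b_1$ has entries of both signs, and that some $g_a$ has positive partial derivatives at all regular points. Then some monotonic network with first layer $B$ is not computed by any finite network with non-negative weights, arbitrary biases and continuous, non-decreasing, piecewise linear activations with finitely many pieces.*

*Proof.* The gradient of $g_a$ takes finitely many values, so a small change of $a_1$ preserves monotonicity. At a generic point of the hyperplane $b_1^\perp$, the jump of the gradient is a non-constant affine function of $a_1$, and it does not depend on the point. We choose $a_1$ so that this jump is non-zero.

In a non-negative network, every neuron is affine on each open cell of a finite arrangement of hyperplanes with non-negative normals. This follows by induction. On a cell, the next pre-activation is affine with a non-negative gradient, so it is either constant or creates breakpoints along hyperplanes of the same kind. None of these hyperplanes equals $b_1^\perp$. The network is therefore differentiable at a generic point of $b_1^\perp$, and it differs from $g_a$. □

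### 3.3. Non-centered initialization: exponential critical width

Non-negative weights of positive variance cannot be centered, and [1] shows that a non-zero mean correlates the features. It also changes the critical width. The first assertion below relies on the near-orthogonality of random vectors, as in the stochastic separation theorems of [14].

**Theorem 3.3.** *Let $\xi$ be as in Theorem 3.1 and fix $\mu\neq0$. Let $B^0\in\mathbb R^{n\times d}$ have iid entries distributed as $\mu+\xi$. There are $c,C,d_0>0$, depending only on $\mu$ and the law of $\xi$, such that for $d\ge d_0$ each assertion holds with probability at least $1-e^{-cd}$.*

*Assertion 1: If $n\le e^{cd}$, every $B$ with $\max_k|b_k-b_k^0|\le c\sqrt d$ is rigid.*

*Assertion 2: If $n\ge e^{Cd}$, then $B^0$ is not rigid.*

*Proof.* Up to a global sign, we may assume $\mu>0$. Write $b_k^0=\mu\mathbf 1+y_k$ and put $x^k=y_k-\mathbf 1/(2\mu)$. Then
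$$b_l^0\cdot x^k=y_l\cdot y_k-\frac d2+\mu\,\mathbf 1\cdot y_k-\frac{\mathbf 1\cdot y_l}{2\mu}.$$
By (F1), outside an event of probability $Cn^2e^{-cd}$, the following bounds hold for all $k$ and $l$:

- $|y_k|^2$ is within $d/12$ of $d$;
- $|y_l\cdot y_k|\le d/12$ when $l\ne k$ (condition on $y_k$);
- each of the last two terms is at most $d/12$ in absolute value.

Hence $b_k^0\cdot x^k\ge d/4$ and $b_l^0\cdot x^k\le-d/4$ for $l\neq k$. Since $|x^k|\le(2+1/\mu)\sqrt d$, these signs persist when the rows move by $c\sqrt d$ with $c$ small. Every neuron can be activated alone. After decreasing $c$, the first assertion follows from Proposition 2.1.

For the second, let $p=\mathbb P(\mu+\xi>0)>0$. Let $0<z_1\le z_2$ be the quantiles of order $1/3$ and $2/3$ of $\mu+\xi$ conditioned to be positive. Each of the intervals $(0,z_1]$, $[z_1,z_2]$ and $[z_2,\infty)$ has probability at least $p/3$.

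Consider the central box $[z_1,z_2]^d$ and the $2^d$ corner boxes that are products of the two outer intervals. Assign to each box its own group of $n'=\lfloor n/(2^d+1)\rfloor$ rows. The probability that some group misses its box is at most $(2^d+1)\exp(-n'(p/3)^d)$, which is below $e^{-d}$ for $C$ large.

Otherwise, select one row per box from its group, and let $b$ be the central one. For any $x$, take the corner box that uses $[z_2,\infty)$ exactly in the coordinates where $x_j\ge0$. Its row $b'$ satisfies $b'\cdot x\ge b\cdot x$, so the central neuron cannot be activated alone. The selected rows have positive entries. By Proposition 2.1 they form a non-rigid matrix, and $B^0$ is not rigid either. □

## 4. Conclusion

In this paper, we extend the sign characterization of [1] beyond surjective first layers. For iid, Gaussian or bounded, weights in large dimension, it holds with high probability up to width $cd^2$ in the centered case, and up to width $e^{cd}$ when the mean is fixed and non-zero. Both statements are uniform on a neighborhood of the initialization, and they remain valid with biases and with activations such as softplus. The critical width is of order $d^2$ for symmetric laws and $e^{\Theta(d)}$ for non-centered ones.

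We have not determined the constants in these thresholds. For centered laws that are not symmetric, only the lower bound $cd^2$ is proved. Our results also concern monotonicity on the whole input space, and future work could consider domains such as $[0,1]^d$.
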